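\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cone}{\mathcal{K}(\mathbf{H})}
\newcommand{\vo}{\boldsymbol{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wA}{w_{\mathrm{AWGNC}}}
\newcommand{\wF}{w_{\mathrm{mf}}}
\newcommand{\perm}{\operatorname{perm}}

\title{Pseudo-Weight Exponents from a Deformed\\ Bethe Permanent Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bethe permanents have been proposed as a tool for estimating minimum pseudo-weights and comparing LDPC designs. We show that a one-parameter deformation of their sum-product recursion gives the exact growth exponent of the minimum pseudo-weight of irregular codes. We treat random lifts of a protograph, and random Tanner graphs with prescribed degree distributions that satisfy a non-degeneracy condition. In both cases the degrees are bounded and at least three, and the design rate is positive. If $r_*$ is the threshold of the recursion and $N$ is the block length, then with high probability the minimum AWGNC pseudo-weight is $N^{\beta+o(1)}$, where $\beta=2r_*/(1+r_*)<1$. At small fixed noise, linear programming decoding has block error probability $\exp(-N^{\beta+o(1)})$. If the average column weight is at least five, irregularity strictly lowers $\beta$.
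\end{abstract}

\section{Introduction}

In \cite{SV}, the permanents of the $m\times m$ submatrices of $m+1$ columns of a parity-check matrix were shown to form a pseudocodeword, in analogy with the codewords constructed in \cite{MD}. Since permanents are hard to compute, Vontobel \cite{Von} conjectured that Bethe permanents can take their place, and Smarandache \cite{Sma} proved this for certain families of matrices. The purpose set out in \cite{Sma} is to obtain efficiently computable bounds on the minimum pseudo-weight that can guide the design of low-density parity-check (LDPC) matrices. This raises a basic question. How does the minimum pseudo-weight of a long code depend on its protograph, or on its degree distributions?

For matrices with $N$ columns, constant column weight $j\ge3$ and constant row weight $k>j$, the canonical completion of Koetter and Vontobel \cite{KV03,VK} bounds the minimum AWGNC pseudo-weight by $O(N^{\beta(j,k)})$, where
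\begin{equation}\label{eq:KV}
\beta(j,k)=\frac{2\log(j-1)}{\log\big((j-1)(k-1)\big)}.
\end{equation}
The canonical completion splits a value equally at each check node. In an irregular graph the best split depends on everything that lies beyond the check node.

In this paper we show that the best split is given by the sum-product recursion for the Bethe permanent, once an exponent $r$ is inserted at the variable nodes. The same recursion yields a dual certificate, and the two bounds meet at a threshold $r_*$. Our results concern ensembles with positive design rate and bounded degrees that are all at least three.
\begin{itemize}
\item The minimum AWGNC pseudo-weight is $N^{\beta+o(1)}$ with high probability, where $\beta=2r_*/(1+r_*)$. This holds for every such protograph ensemble and every non-degenerate degree-distribution ensemble (Theorem~\ref{thm:main}). The same exponent governs linear programming (LP) decoding at small fixed noise (Corollary~\ref{cor:LP}).
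\item Every lift of the protograph has a pseudocodeword of pseudo-weight $O(N^\beta)$ that can be found in linear time. If the protomatrix has no zero entry, random lifts meet this bound up to a constant factor (Theorem~\ref{thm:proto}).
\item If the average degrees $j,k$ satisfy $j\ge5$, or $j\ge4$ and $k\ge6$, then $\beta\le\beta(j,k)$, with equality only for regular ensembles (Theorem~\ref{thm:reg}).
\end{itemize}
We neither use nor decide the conjecture studied in \cite{Sma}.

Many papers bound pseudo-weights. Closest to ours are \cite[Sec.~7]{VK}, which proves the upper bound above and notes that similar methods can be devised for irregular codes, and \cite{KV06}, which places the LP error probability of suitable regular codes between stretched exponentials with exponents $\beta(j,k)$ and $\beta(j,k)/4$. The lower bounds on pseudo-weight in \cite{KS} and the error bounds in \cite{ADS,HE} are expressed through the girth. Pseudocodewords from covers of fixed degree are enumerated in \cite{Fla}. For real kernels of random signed biregular matrices, \cite{GMM} uses tree vectors and expansion to find the $\ell_2$-spread up to constants in the exponent. We know of no earlier formula for the exponent of an irregular ensemble. Among our tools, the dual certificates are hyperflows in the sense of \cite{DDKW}, the case $r=1$ of the recursion is the matching recursion studied on random trees in \cite{BLS}, and the stationary labellings in Appendix~\ref{app:robust} are recursive tree processes \cite{AB}.

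After two examples, Section~\ref{sec:def} gives the definitions and states the theorems. Section~\ref{sec:proofs} proves the lower bound, the comparison with regular ensembles, the two upper bounds and the decoding result, in this order. Section~\ref{sec:concl} lists open cases. Three probabilistic lemmas are proved in the appendices.

\subsection{Motivational Example}

\begin{example}\label{ex:spa}
Write $v(e)$ and $c(e)$ for the variable and check node of an edge $e$ of a Tanner graph, and $\partial v$, $\partial c$ for the sets of edges at a node. For $0<r\le1$ and $\eta\ge0$, consider non-negative solutions of
\begin{equation}\label{eq:spa}
x_e=\eta+\sum_{e'\in\partial c(e)\setminus e}y_{e'},\qquad
y_e=\Big(1+\sum_{e'\in\partial v(e)\setminus e}x_{e'}^{-r}\Big)^{-1/r},\qquad
h_v=\Big(1+\sum_{e\in\partial v}x_e^{-r}\Big)^{-1}.
\end{equation}
Throughout, $0^{-r}=\infty$, and negative powers of $\infty$ are $0$.

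For $r=1$ and $\eta=0$, these are the sum-product equations for the matchings that cover all check nodes, and $h_v$ is the belief that $v$ is uncovered. If $\bH$ has size $m\times(m+1)$ and such matchings exist, the exact probability of this event is proportional to the permanent of $\bH$ without column $v$. Thus $(h_v)$ is the Bethe estimate of the normalized perm-pseudocodeword.

For $\eta=0$ and any $r$, the vector $(h_v^{1/r})$ is a pseudocodeword. Indeed, fix a check node $c$, and put $S=\sum_{e\in\partial c}y_e$ and $G(t)=(t^{-r}+(S-t)^{-r})^{-1/r}$. The function $G$ is concave with $G(0)=0$, hence subadditive, and so
\[
h_{v(e)}^{1/r}=G(y_e)=G(S-y_e)\le\sum_{e'\in\partial c\setminus e}G(y_{e'})=\sum_{e'\in\partial c\setminus e}h_{v(e')}^{1/r}.
\]
Below, the same messages will give pseudocodewords on trees that have small $\ell^{1+r}$-norm.
\end{example}

\subsection{Numerical Example}

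\begin{example}
The protomatrices $[4\ \ 4]$ and $[3\ \ 5]$ have the same rate and the same number of edges. The first has exponent $\beta(4,8)\approx0.722$. For the second, Theorem~\ref{thm:proto} asks for a positive solution of \eqref{eq:spa} with the terms $\eta$ and $1$ deleted. Normalize it by $\sum_ey_e=1$. At a variable node of degree $d$ we can take $y_e=1/(1+(d-1)^{1/r})$, and the normalization becomes
\[
\frac{3}{1+2^{1/r}}+\frac{5}{1+4^{1/r}}=1.
\]
So $2^{1/r_*}\approx3.632$ is the positive root of $X^3-2X^2-4X-7$. With high probability, a random lift of $[3\ \ 5]$ has minimum pseudo-weight $\Theta(N^\beta)$ with $\beta\approx0.699$. No lift has a larger order of growth.
\end{example}

\section{Definitions and Main Theorems}\label{sec:def}

\begin{definition}
The fundamental cone $\cone$ of a Tanner graph with $N$ variable nodes is the set of $\vo\in\mathbb{R}_{\ge0}^N$ such that
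\begin{equation}\label{eq:cone}
\omega_{v(e)}\le\sum_{e'\in\partial c(e)\setminus e}\omega_{v(e')}\qquad\text{for every edge }e.
\end{equation}
Its elements are the pseudocodewords. The minimum AWGNC pseudo-weight and the minimum max-fractional weight \cite{VK,FWK} are
\[
\wA=\min\frac{\|\vo\|_1^2}{\|\vo\|_2^2},\qquad \wF=\min\frac{\|\vo\|_1}{\|\vo\|_\infty},
\]
where the minima run over nonzero pseudocodewords.
\end{definition}

Note that $\wA\le\wF^2$. We write $\omega_{(s)}$ for the $s$th largest component of $\vo$. A \emph{socket} is one end of an edge.

\begin{definition}\label{def:ens}
An \emph{ensemble} is one of the following two models \cite{RU}. In both, all degrees lie between $3$ and a constant $D$, and the limiting average variable and check degrees satisfy $j<k$.

(P) \emph{Protograph ensemble.} Fix a non-negative integer $m\times n$ protomatrix $\theta$. Lift each edge of its graph by an independent uniform permutation of size $M$, so that $N=nM$.

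(D) \emph{Degree-distribution ensemble.} Fix $\lambda(z)=\sum_d\lambda_dz^{d-1}$ and $\rho(z)=\sum_d\rho_dz^{d-1}$. Prescribe degrees so that the fractions of edges at variable and check nodes of degree $d$ tend to $\lambda_d$ and $\rho_d$, using only degrees with positive coefficient. Match the sockets uniformly. Put
\[
f(q)=\lambda\big(1-\rho(1-q)\big).
\]
The ensemble is \emph{non-degenerate} if the polynomial $f(q)-q$ has no multiple root in $(0,1)$.
\end{definition}

Parallel edges are counted with multiplicity in \eqref{eq:cone}. In both models the probability of having none stays bounded away from zero, so our results also hold conditionally on this event. ``With high probability'' (w.h.p.) refers to $N\to\infty$. Positive constants $c,C$ are independent of $N$ and may change from line to line.

The \emph{computation tree} of a socket of a variable node $v$ consists of the non-backtracking walks from $v$ that do not start through that socket. In such a tree we write $c\prec\tau$ if $c$ is a check node directly below the variable node $\tau$, and $\sigma\prec c$ if $\sigma$ is a variable node directly below $c$. We then call $\sigma$ a child of $\tau$, so generations count variable nodes only.

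In (P) there is one computation tree for each edge of the protograph. In (D) we use the Galton--Watson tree in which a variable node has $d-1$ check nodes below it with probability $\lambda_d$, and a check node has $d-1$ variable nodes below it with probability $\rho_d$.

\begin{definition}\label{def:thr}
For $0<r\le1$, the \emph{$r$-Bethe recursion} is
\begin{equation}\label{eq:rec}
x_c=\sum_{\sigma\prec c}y_\sigma,\qquad y_\tau=\Big(\sum_{c\prec\tau}x_c^{-r}\Big)^{-1/r}.
\end{equation}
Start it with $y=1$ on generation $L$. Let $u_L(r)$ be the resulting root value, maximized over the edges of the protograph in (P) and averaged over the tree in (D). Define
\[
r_*=\sup\{r\in(0,1]: u_L(r)\to0\text{ as }L\to\infty\},\qquad \beta=\frac{2r_*}{1+r_*}.
\]
In (P), one step of \eqref{eq:rec} is a map $F_r$ on non-negative vectors indexed by the edges of the protograph.
\end{definition}

The recursion is continuous, monotone, concave and homogeneous of degree one in $y$, and it is nondecreasing in $r$. Hence $u_L(r)\to0$ for every $r<r_*$. Since $u_L(r)\le(2^{-1/r}D)^L$, we have $r_*>0$. A regular ensemble has $u_L(r)=((k-1)(j-1)^{-1/r})^L$, and therefore $\beta=\beta(j,k)$.

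\begin{theorem}\label{thm:main}
Consider a protograph ensemble or a non-degenerate degree-distribution ensemble as in Definition~\ref{def:ens}. For every $\epsilon>0$, w.h.p.,
\[
N^{\beta-\epsilon}\le\wA\le\wF^2\le N^{\beta+\epsilon}.
\]
The lower bound does not require non-degeneracy.
\end{theorem}

A minimizer for $\wF$ can be found with $N$ linear programs. By the theorem, its AWGNC pseudo-weight is w.h.p. within a factor $N^{o(1)}$ of the minimum.

\begin{theorem}\label{thm:proto}
Let $\theta$ be an $m\times n$ protomatrix with $m<n$ and all row and column sums at least $3$.
\begin{enumerate}
\item The number $r_*$ is the least $r$ for which $F_r$ has a nonzero fixed point. If $F_r$ has a strictly positive fixed point, then $r=r_*$.
\item Every lift of $\theta$ has $\wA\le\wF^2\le CN^\beta$. Given a nonzero fixed point of $F_{r_*}$, a pseudocodeword attaining this bound is found in $O(N)$ operations.
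\item If $F_{r_*}$ has a strictly positive fixed point, then w.h.p. $\wA\ge cN^\beta$ for a random lift. Such a fixed point exists if $\theta$ has no zero entry.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:reg}
Every ensemble in Definition~\ref{def:ens} has $r_*<1$. If
\begin{equation}\label{eq:cond}
\frac{\log(j-1)}{j}>\frac{\log(k-1)}{k},
\end{equation}
then $\beta\le\beta(j,k)$, with equality if and only if the ensemble is regular. Condition \eqref{eq:cond} holds if $j\ge5$, and also if $j\ge4$ and $k\ge6$.
\end{theorem}

\begin{corollary}\label{cor:LP}
Under the assumptions of Theorem~\ref{thm:main}, there is $\nu_0>0$ such that the following holds w.h.p. for the code. For all $\nu<\nu_0$, the block error probability of LP decoding on the AWGN channel with inputs $\pm1$ and noise variance $\nu^2$ satisfies
\[
Q\big(\sqrt{\wA}/\nu\big)\le P_{\mathrm e}\le\exp\Big(-\tfrac12(\nu^{-1}-\nu_0^{-1})^2\wA\Big),
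\]
where $Q$ is the Gaussian tail function. In particular, $P_{\mathrm e}=\exp(-N^{\beta+o(1)})$ for fixed $\nu<\nu_0$.
\end{corollary}

\section{Proofs of the Main Theorems}\label{sec:proofs}

Whenever $r$ is fixed, we put $a=r/(1+r)$.

\subsection{Two Weightings of a Tree}

Consider a tree with non-negative labels $y$, and let $x_c=\sum_{\sigma\prec c}y_\sigma$. Suppose that $x_c>0$ for all $c\prec\tau$. For $\sigma\prec c\prec\tau$ put
\[
\hat y_\tau=\Big(\sum_{c'\prec\tau}x_{c'}^{-r}\Big)^{-1/r},\qquad p_\sigma=\frac{y_\sigma}{x_c},\qquad \pi_\sigma=\Big(\frac{\hat y_\tau}{x_c}\Big)^r.
\]
The numbers $p_\sigma$ sum to one below each check node. The number $\pi_\sigma$ depends only on $c$, and these values sum to one over $c\prec\tau$. In particular $\pi_\sigma<1$, because $\tau$ has at least two check nodes below it. Direct substitution gives
\begin{equation}\label{eq:id}
\sum_{\sigma\text{ child of }\tau}p_\sigma\pi_\sigma=1,\qquad
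p_\sigma^{1+r}y_\sigma^{-r}=p_\sigma\pi_\sigma\,\hat y_\tau^{-r}\quad(y_\sigma>0),\qquad
\pi_\sigma^{1/a}y_\sigma=p_\sigma\pi_\sigma\,\hat y_\tau .
\end{equation}

The \emph{primal weight} $w_\tau$ is the product of the numbers $p$ along the path from the root to $\tau$. It is zero below a node of weight zero. The \emph{dual weight} $\varphi_\tau$ is the product of the numbers $\pi$ along the same path. The primal weights satisfy
\begin{equation}\label{eq:bal}
w_{\mathrm{root}}=1,\qquad w_\tau=\sum_{\sigma\prec c}w_\sigma\quad\text{for all }c\prec\tau,
\end{equation}
and hence satisfy \eqref{eq:cone} on the tree. On a computation tree with positive labels, induction on $L$ using \eqref{eq:cone} gives
\begin{equation}\label{eq:dual}
\omega_{\mathrm{root}}\le\sum_{\tau\text{ in generation }L}\varphi_\tau\,\omega_\tau\qquad\text{for all }\vo\in\cone.
\end{equation}

\begin{lemma}\label{lem:proj}
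Let $0<\epsilon<1$. Let $w\ge0$ be a function with maximum $1$ on the variable nodes of the universal cover of the Tanner graph. Suppose that $w$ satisfies \eqref{eq:cone} at all edges of every node $\tau$ with $w_\tau>\epsilon$. Then
\[
\omega_v=\max\Big\{\epsilon,\ \sup_{\tau\text{ over }v}w_\tau\Big\}
\]
is a pseudocodeword, and
\[
\wF\le\|\vo\|_1\le N\epsilon+\sum_{w_\tau>\epsilon}w_\tau\le N\epsilon+\epsilon^{-r}\sum_\tau w_\tau^{1+r}.
\]
\end{lemma}

\begin{IEEEproof}
If $\omega_v=\epsilon$, then \eqref{eq:cone} holds at the edges of $v$ because all components are at least $\epsilon$. Otherwise, for each $\tau$ over $v$ with $w_\tau>\epsilon$, the right side of \eqref{eq:cone} is at least $w_\tau$, and we take the supremum. Finally, $\|\vo\|_\infty=1$.
\end{IEEEproof}

\subsection{The Lower Bound}

We bound every ordered component of every pseudocodeword.

\begin{theorem}\label{thm:profile}
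Suppose that $r<r_*$, or that we are in (P) and $F_r$ has a strictly positive fixed point. Then w.h.p.
\begin{equation}\label{eq:profile}
\omega_{(s)}\le CN^{-a}s^{a-1}\|\vo\|_1\qquad\text{for all }\vo\in\cone,\ 1\le s\le N.
\end{equation}
Consequently $\wF\ge cN^a$, and $\wA\ge cN^{2a}$ if $r<1$.
\end{theorem}

The proof applies \eqref{eq:dual} repeatedly, starting from many nodes at once. A \emph{block} consists of the first $L$ generations of a computation tree, with dual weights obtained from \eqref{eq:rec} as follows.
\begin{itemize}
\item In (P) with $r<r_*$, choose $L\ge1$ with $u_L(r)\le1$ and use the leaf labels $z=1$. In (P) with a positive fixed point $z$, take $L=1$ and use the leaf labels $z$. In both cases, \eqref{eq:id} gives
\begin{equation}\label{eq:blockP}
\sum_{\text{leaves }\tau}\varphi_\tau^{1/a}z_\tau\le z_{\mathrm{root}}.
\end{equation}
\item In (D), run the recursion with a parameter $r'\in(r,r_*)$ and leaf labels $1$, and put $a'=r'/(1+r')>a$. By \eqref{eq:id}, the sum $\xi=\sum_{\text{leaves}}\varphi_\tau^{1/a'}$ equals the root value. As $u_L(r')\to0$, we can choose $L$ so that
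\begin{equation}\label{eq:blockD}
\E[\xi\mid\text{the root has degree }d]\le\tfrac14\qquad\text{whenever }\lambda_d>0.
\end{equation}
\end{itemize}
There are finitely many blocks, so all factors $\pi_\sigma$ are at most some $\pi_0<1$.

A \emph{seed set} of size $s$ consists of $s$ sockets at distinct variable nodes. Its \emph{exploration} starts with these nodes seen and active, each of weight $1$. At step $T$, remove an active node $v_T$ of largest weight $\phi_T$, breaking ties by a fixed rule, and expose its block edge by edge.
\begin{itemize}
\item If an edge leads to a node already seen, stop exposing the block and call the step \emph{spoiled}.
\item Otherwise, each leaf $\tau$ becomes active with weight $\phi_T\varphi_\tau$. Its excluded socket is the one through which it was reached.
\end{itemize}
Set $\phi_T=0$ once no active node is left. The weights $\phi_T$ are nonincreasing, and no node is activated twice. Thus \eqref{eq:dual} implies, for all $T$ and all $\vo\in\cone$,
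\begin{equation}\label{eq:cert}
\sum_{v\text{ seed}}\omega_v\le\phi_T\|\vo\|_1+\sum_{t\le T\text{ spoiled}}\phi_t\,\omega_{v_t}.
\end{equation}

\begin{lemma}\label{lem:seeds}
There are $c,\delta>0$ such that the following holds w.h.p. For every set $S$ of $s\le\delta N$ variable nodes, there are at least $s/2$ edges at $S$ such that the non-backtracking walks of lengths $1,\dots,\lfloor c\log(N/s)\rfloor$ that leave $S$ along these edges all have different endpoints.
\end{lemma}

\begin{IEEEproof} See Appendix~\ref{app:seeds}. \end{IEEEproof}

\begin{lemma}\label{lem:explore}
There are $C,\delta>0$ such that the following holds w.h.p. For every $s$, every seed set of size $s$ and every $T$ with $\sqrt{sN}\le T\le\delta N$, we have $\phi_T\le C(s/T)^a$, and at most $C(T^2/N+s\log(N/s))$ of the first $T$ steps are spoiled.
\end{lemma}

\begin{IEEEproof} See Appendix~\ref{app:explore}. \end{IEEEproof}

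\begin{IEEEproof}[Proof of Theorem~\ref{thm:profile}]
Assume the conclusions of both lemmas. We use two small constants $\epsilon$ and $\delta_1$, chosen in this order. Given $\vo\in\cone$, let $A=\max_i i^{1-a}\omega_{(i)}$, and let $s$ attain the maximum. We must show that $A\le CN^{-a}\|\vo\|_1$. Since $A\le s^{-a}\|\vo\|_1$, we may assume $s\le\delta_1N$. Put $\Lambda=\log(N/s)$. By the definition of $A$,
\begin{equation}\label{eq:mass}
\text{any $i$ distinct components of $\vo$ have sum at most }Ai^a/a.
\end{equation}

Apply Lemma~\ref{lem:seeds} to the positions of the $s$ largest components, and keep $\lceil s/2\rceil$ of the edges it provides. By \eqref{eq:cone}, the check node of each such edge has another neighbour with value at least $\omega_{(s)}/D$. Take these neighbours as seeds, each with the socket leading back to that check node. The left side of \eqref{eq:cert} is then at least $As^a/(2D)$.

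At the first spoiled step, two different walks from the seeds have the same endpoint. By Lemma~\ref{lem:seeds}, one of them has length at least $c\Lambda-3$. It ends in the current block or an earlier one, whose root is at depth at least $c\Lambda-3-2L$. Weights fall by a factor at most $\pi_0$ per generation, and $\phi_t$ is nonincreasing. Hence every spoiled step has $\phi_t\le C(s/N)^{c'}$, for a constant $c'>0$.

Let $T_0=\lceil\sqrt{sN}\rceil$ and $T_1=\lfloor\epsilon N\rfloor$. By Lemma~\ref{lem:explore} and \eqref{eq:mass}, the spoiled steps $t\le T_0$ contribute at most $CA(s/N)^{c'}(s\Lambda)^a$ to \eqref{eq:cert}. For $T=2^iT_0\le T_1$, the spoiled steps with $T<t\le2T$ contribute at most
\[
CA\Big(\frac sT\Big)^a\Big(\frac{T^2}N+s\Lambda\Big)^a
\le CAs^a\Big[\Big(\frac TN\Big)^a+\Big(\frac{s\Lambda}T\Big)^a\Big].
\]
Summing the two geometric series, the spoiled steps up to $T_1$ contribute at most
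\[
CAs^a\Big[(s/N)^{c'}\Lambda^a+\epsilon^a+\big(\Lambda\sqrt{s/N}\big)^a\Big],
\]
where $C$ does not depend on $\epsilon$ or $\delta_1$. For small $\epsilon$ and $\delta_1$, this is at most $As^a/(4D)$. Now \eqref{eq:cert} gives
\[
\frac{As^a}{4D}\le\phi_{T_1}\|\vo\|_1\le C\Big(\frac{s}{\epsilon N}\Big)^a\|\vo\|_1,
\]
which proves \eqref{eq:profile}. The bound on $\wF$ is the case $s=1$. The bound on $\wA$ follows because $\sum_s s^{2a-2}<\infty$ when $r<1$.
\end{IEEEproof}

Letting $r\uparrow r_*$ proves the lower bound in Theorem~\ref{thm:main}.

\subsection{Comparison with Regular Ensembles}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reg}]
Fix $r<r_*$. On any Tanner graph, \eqref{eq:spa} with $\eta>0$ has a positive solution, by Brouwer's theorem. Put
\[
P_e=\frac{y_e}{x_e+y_e},\qquad g_r(t)=\frac{t^r}{t^r+(1-t)^r}.
\]
Then $g_r(P_e)=h_{v(e)}x_e^{-r}$, and therefore
\begin{equation}\label{eq:marg}
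\sum_{e\in\partial v}g_r(P_e)=1-h_v,\qquad \sum_{e\in\partial c}P_e\le1.
\end{equation}
Let $\eta\to0$ along a subsequence on which all these quantities converge. The limit satisfies \eqref{eq:marg}, and it satisfies \eqref{eq:spa} with $\eta=0$.

Suppose that $h_v>0$. Root the universal cover at $v$, and label a variable node reached through the edge $e$ by $y_e$. Then $y_\tau^{-r}=1+\hat y_\tau^{-r}$ away from the root, and $h_v^{-1}=1+\hat y_{\mathrm{root}}^{-r}$. By \eqref{eq:id}, each node of positive primal weight satisfies
\[
w_\tau^{1+r}\big(1+\hat y_\tau^{-r}\big)=w_\tau^{1+r}+\sum_{\sigma}w_\sigma^{1+r}\big(1+\hat y_\sigma^{-r}\big),
\]
where $\sigma$ runs over its children of positive weight. Telescoping gives $\sum_\tau w_\tau^{1+r}\le1/h_v$. Lemma~\ref{lem:proj} with $\epsilon=N^{-1/(1+r)}$ yields $\wF\le(1+1/h_v)N^a$. Theorem~\ref{thm:profile}, applied with a parameter between $r$ and $r_*$, now shows that $\max_vh_v\to0$ in probability.

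Consider the law of $(P_e,\deg v(e),\deg c(e))$ for a uniform edge $e$. Take subsequential limits, first as $N\to\infty$ and then as $r\uparrow r_*$. By \eqref{eq:marg}, we obtain a random triple $(P,J,K)$ with
\begin{equation}\label{eq:triple}
\E[g_{r_*}(P)\mid J]=1/J,\qquad \E[P\mid K]\le1/K.
\end{equation}
Since $\E[1/J]=1/j$ and $\E[1/K]=1/k$, we have $\E g_{r_*}(P)=1/j>1/k\ge\E P$. As $g_1$ is the identity, it follows that $r_*<1$.

Now assume \eqref{eq:cond}. Put $r_0=\log(j-1)/\log(k-1)$, and suppose that $r=r_*\ge r_0$. The derivative
\[
g_r'(t)=\frac{r\,(t(1-t))^{r-1}}{(t^r+(1-t)^r)^2}
\]
shows that $g_r$ is increasing, strictly concave on $[0,\frac12]$ and convex on $[\frac12,1]$. Let $\ell$ be its tangent at $1/k$. With $g=g_r(1/k)=1/(1+(k-1)^r)$, we have $\ell(1)=g+rkg(1-g)$. So $\ell(1)>1$ exactly when $rk-1-(k-1)^r>0$. This expression is concave in $r$, positive at $r_0$ by \eqref{eq:cond}, and zero at $1$. It is therefore positive at $r_*$.

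Hence $\ell>g_r$ on $[0,1]\setminus\{1/k\}$, and
\[
\frac1j=\E g_r(P)\le\ell(\E P)\le\frac1{1+(k-1)^r}\le\frac1j.
\]
Equality holds throughout, so $r_*=r_0$ and $P=1/k$ almost surely. Then \eqref{eq:triple} gives $J=j$ and $K\le k$, and $\E[1/K]=1/k$ forces $K=k$. Thus the ensemble is regular. The converse was noted after Definition~\ref{def:thr}.

For the last assertion, the function $\log(t-1)/t$ decreases for $t\ge5$, and on $[4,5]$ it is at least $\frac14\log3>\frac16\log5$.
\end{IEEEproof}

\subsection{Case of Protograph Ensembles}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:proto}]
1) If $F_r(y)\ge y$ for a nonzero $y$, then $u_L(r)\ge1$ for all $L$, and so $r\ge r_*$.

Let $r_*<r<1$ and $\eta>0$. Brouwer's theorem gives a probability vector $y$ and a number $\mu>0$ with $\mu y=\eta\mathbf 1+F_r(y)$. Since $y>0$, we have $u_L(r)=O(\mu^L)$, and hence $\mu\ge1$. Letting $\eta\to0$ and $r\downarrow r_*$ gives a probability vector $y$ with $F_{r_*}(y)=\mu y$ and $\mu\ge1$. If $\mu>1$, then $F_r(y)\ge y$ for some $r<r_*$, which is impossible. So $y$ is a fixed point.

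If $z>0$ is a fixed point of $F_r$, then $F_{r'}(z)<z$ in every coordinate for $r'<r$. Thus $u_L(r')\to0$ for all $r'<r$, and $r=r_*$.

2) Let $r=r_*$, let $y$ be a nonzero fixed point, and put $x_e=\sum_{e'\in\partial c(e)\setminus e}y_{e'}$. Choose $e$ with $y_e$ maximal, and another edge $e'$ at $v(e)$. Then $x_{e'}>y_e$. So the check node $c(e')$ has two edges $e_1,e_2$ with positive labels.

In the universal cover, take a check node over $c(e')$. Put the primal weights on the two computation trees attached to it through $e_1$ and $e_2$, and put zero elsewhere. This function satisfies \eqref{eq:cone}.

For $w_\tau>0$, let $\psi_\tau=w_\tau^{1+r}y_\tau^{-r}$, which is within a constant factor of $w_\tau^{1+r}$. By \eqref{eq:id}, $\psi_\sigma=p_\sigma\pi_\sigma\psi_\tau$ for a child $\sigma$ of $\tau$. Therefore $\psi$ has bounded sum over any set of nodes none of which is an ancestor of another. Also, $\psi$ decreases geometrically along every path, so each path contains boundedly many nodes with $t<w_\tau\le2t$. It follows that there are at most $Ct^{-1-r}$ such nodes in all.

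Take $\epsilon=N^{-1/(1+r)}$. Summing over dyadic $t$ shows that $O(N)$ nodes have $w_\tau>\epsilon$, and that their total weight is $O(\epsilon^{-r})=O(N^a)$. A depth-first search lists these nodes, and Lemma~\ref{lem:proj} gives the pseudocodeword.

3) The bound is Theorem~\ref{thm:profile} with $r=r_*<1$. Suppose that $\theta$ has no zero entry. Since $y_{e_1},y_{e_2}>0$, all edges at $v(e_1)$ have $x>0$, and hence also $y>0$. Every check node is adjacent to $v(e_1)$, so $x>0$ on all edges. Thus $y>0$.
\end{IEEEproof}

This also proves Theorem~\ref{thm:main} for (P).

\subsection{Case of Degree-Distribution Ensembles}

Here a random Tanner graph resembles the Galton--Watson tree only until a small fraction of it has been explored, and only up to occasional defects. We therefore need tree weights that tolerate defects and can be found with few queries.

In the \emph{$\delta$-killed tree}, each variable node of the Galton--Watson tree is independently declared dead with probability $\delta$. The \emph{cost} of a tree is the infimum of $\sum_\tau w_\tau^{1+r}$ over all $w\ge0$ that satisfy \eqref{eq:bal} and vanish at dead nodes.

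\begin{lemma}\label{lem:robust}
Let the ensemble be non-degenerate, and let $r_*<r<1$. For some $\delta>0$, the $\delta$-killed tree has finite cost with positive probability.
\end{lemma}

\begin{IEEEproof} See Appendix~\ref{app:robust}. \end{IEEEproof}

A \emph{query} at a variable node reveals either that it is dead, or its \emph{shape}, that is, the number of check nodes below it and their degrees.

\begin{lemma}\label{lem:search}
Suppose that a tree has cost at most $B$, and let $0<\epsilon<1$. There is an adaptive procedure that starts at the root, makes at most $C\epsilon^{-1-r}$ queries, and finds weights $w$ on the revealed subtree with the following properties. They satisfy \eqref{eq:bal}, vanish at the revealed dead nodes, are at most $\epsilon$ at unqueried nodes, and have $\sum_\tau w_\tau^{1+r}\le B$. The constant $C$ depends only on $B$, $D$ and $r$.
\end{lemma}

\begin{IEEEproof}
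Label the revealed subtree by $y=1$ at unqueried nodes, $y=0$ at dead nodes, and $y_\tau=(1+\sum_{c\prec\tau}x_c^{-r})^{-1/r}$ elsewhere. By H\"older's inequality, the minimum of $\sum_{\sigma\prec c}t_\sigma^{1+r}y_\sigma^{-r}$ over probability vectors $t$ is $x_c^{-r}$, attained at $t=p$. By induction, $y_{\mathrm{root}}^{-r}$ is the cost of the revealed subtree, and the primal weights attain it. This cost is at most $B$, so $B^{-1/r}\le y_{\mathrm{root}}\le1$.

As long as some unqueried node $\tau$ has $w_\tau>\epsilon$, query it and recompute the labels. The label of $\tau$ falls from $1$ to at most $(1+D^{-r})^{-1/r}=1-c$. The root label is a concave function of $y_\tau$. Each generation contributes a factor $(y/x)^{1+r}$ to its derivative, so the derivative at $y_\tau=1$ is $(y_{\mathrm{root}}w_\tau)^{1+r}$. Hence each query lowers $y_{\mathrm{root}}$ by at least $c(B^{-1/r}\epsilon)^{1+r}$, which bounds the number of queries.
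\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main} for (D)]
Fix $r\in(r_*,1)$, and take $\delta$ from Lemma~\ref{lem:robust}. Choose $B$ such that the killed tree has cost at most $B$ with positive probability. We first simulate up to $\gamma^2N$ queries in the random graph, for a small constant $\gamma>0$.

Reserve $\lceil\gamma N\rceil$ check nodes and count them as seen. An unqueried tree node is represented by the socket $e$ of its parent check node. To query it, expose the variable node matched to $e$, and then, one at a time, the partners of the other sockets of that variable node. The query fails, and stops, if $e$ has already been reached or as soon as a seen node is reached. Otherwise it returns a shape. We also allow up to $\gamma^2N$ unseen check nodes to be selected as starting points, after which they are seen.

The \emph{history} records all that is exposed, with two exceptions. When a query fails by reaching a seen check node, it does not record which socket was reached. When a query fails because $e$ had been reached before, it records only this fact.

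Fix a history, the next socket $e$ to be queried, and a socket $e'$ of a reserved node. If $e$ has been reached, this happened in a failed query, after its check node was seen. Consider the matchings with this history in which $e$ has been reached and $e'$ has not. Exchanging the partners of $e$ and $e'$ maps them injectively to matchings with the same history in which $e'$ has been reached and $e$ has not. So, given the history, $e$ is no more likely to have been reached than $e'$. At most $\gamma^2N$ of the reserved sockets have been reached, so averaging over $e'$ bounds this probability by $\gamma$.

If $e$ has not been reached, its partners are drawn uniformly from the remaining sockets, and only $O(\gamma N)$ sockets belong to seen nodes. Thus, for small $\gamma$ and large $N$, each shape has conditional probability at least $1-\delta$ times its Galton--Watson probability. Declare the node dead if the query fails. Using extra randomness, also declare it dead after a success, with the probability that makes these bounds exact. The answers then have exactly the law of the answers in a $\delta$-killed tree.

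Let $\epsilon=(N^{-1}\log^2N)^{1/(1+r)}$. A trial selects an unseen check node and runs the procedure of Lemma~\ref{lem:search} from two of its sockets. A run is abandoned if its cost exceeds $B$. Each trial uses $O(N/\log^2N)$ queries and succeeds with conditional probability bounded away from zero. So w.h.p. one of $\lceil\log N\rceil$ trials succeeds.

Extend the weights of that trial by zero. The two roots have weight $1$, so \eqref{eq:cone} also holds at the starting check node. Lemma~\ref{lem:proj} gives
\[
\wF\le N\epsilon+2B\epsilon^{-r}=N^{r/(1+r)+o(1)}.
\]
Letting $r\downarrow r_*$ completes the proof.
\end{IEEEproof}

\subsection{Error Probability of LP Decoding}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:LP}]
Let $\mathbf g$ be a standard Gaussian vector, and put
\[
Z(\mathbf g)=\max\{\langle\vo,\mathbf g\rangle:\vo\in\cone,\ \|\vo\|_1=1\}.
\]
We may assume that the all-zero codeword is sent and that $\mathbf 1-\nu\mathbf g$ is received. Up to a null event, the decoder fails exactly when some nonzero pseudocodeword has non-positive inner product with the received vector \cite{FWK,VK}. Thus $P_{\mathrm e}=\Pr[Z\ge1/\nu]$. A pseudocodeword of minimum pseudo-weight gives the lower bound.

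Let $g_{(s)}$ be the $s$th largest of the numbers $|g_v|$. We have $s\exp(g_{(s)}^2/4)\le\sum_v\exp(g_v^2/4)$, and the right side has mean $\sqrt2N$. Jensen's inequality gives $\E g_{(s)}\le2\sqrt{\log(2N/s)}$. Fix any $r<r_*$. If \eqref{eq:profile} holds, then
\[
\E Z\le CN^{-a}\sum_{s=1}^Ns^{a-1}\sqrt{\log(2N/s)}\le C\int_0^1t^{a-1}\sqrt{\log(2/t)}\,dt=:\nu_0^{-1}.
\]
The function $Z$ is Lipschitz with constant $\wA^{-1/2}$. Gaussian concentration \cite[Thm.~5.6]{BLM} states that $\Pr[Z\ge\E Z+t]\le\exp(-t^2\wA/2)$ for $t>0$, which gives the upper bound.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:concl}

For protograph ensembles and non-degenerate degree-distribution ensembles with bounded degrees at least three and positive design rate, one threshold determines the exponents of the minimum AWGNC pseudo-weight, of the max-fractional weight, and of the LP error probability at small noise. For a protograph, this threshold is found by iterating a map with one coordinate per edge, so candidate designs can be compared before any lift is built.

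Several cases remain open. We have not proved the upper bound for degenerate degree distributions, and we have not treated nodes of degree two. We do not know whether the factor $N^{o(1)}$ can be removed outside the setting of Theorem~\ref{thm:proto}, part 3), or whether Theorem~\ref{thm:reg} holds without \eqref{eq:cond}. Finally, our lower bound is probabilistic, and it would be useful to have explicit lifts that attain the exponent.

\appendices

\section{Proof of Lemma~\ref{lem:seeds}}\label{app:seeds}

Both models have the following \emph{exposure property}. As long as only a sufficiently small constant fraction of the edges has been exposed, the partner of an unmatched socket lies in a given set of $t$ nodes with conditional probability at most $Ct/N$.

We first show that, for some $C_1$ and $\delta_0$, w.h.p. every set of $t\le\delta_0N$ nodes spans at most $t+C_1t/\log(N/t)$ edges. Put $i=\lfloor C_1t/\log(N/t)\rfloor+1$. There are at most $(2eN/t)^t$ sets, and at most $2^{Dt}$ ways to choose $t+i$ variable-side sockets in each. For small $\delta_0$, the expected number of sets that span at least $t+i$ edges is therefore at most
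\[
C^t(Ct/N)^i\le C^t(t/N)^{i/2}\le C^te^{-C_1t/4}(t/N)^{1/4}.
\]
For large $C_1$, the sum over $t$ tends to zero.

Assume this property, and put $\Lambda=\log(N/s)$ and $R=\lfloor c\Lambda\rfloor$. For small $\delta$ we have $R\ge1$ and $5Rs\le\sqrt{sN}\le\delta_0N$. Grow a breadth-first forest of depth $R$ with root set $S$. Call an edge \emph{extra} if it joins two nodes of the forest but is not a forest edge.

Suppose that there are $i=\lfloor5s/4\rfloor+1\le2s$ extra edges. Together with $S$ and the forest paths to their endpoints, they form a subgraph with $t\le s+2Ri\le5Rs$ nodes and $t-s+i>t+s/4$ edges. But
\[
\frac{C_1t}{\log(N/t)}\le\frac{10C_1Rs}{\Lambda}\le\frac s4
\]
for $c=1/(40C_1)$, a contradiction. So there are at most $5s/4$ extra edges.

There are at least $3s$ edges at $S$. For each endpoint of each extra edge, discard one of them: the extra edge itself if the endpoint lies in $S$, and otherwise the first edge of the forest path to that endpoint. At least $s/2$ edges remain. Each is a forest edge whose branch meets no extra edge. The non-backtracking walks of length at most $R$ that start along them are thus paths in the forest, and they have different endpoints. \hfill$\blacksquare$

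\section{Proof of Lemma~\ref{lem:explore}}\label{app:explore}

Fix a seed set of size $s\le\delta^2N$, and put $\Lambda=\log(N/s)$.

\emph{Spoiled steps.} A step can be spoiled in two ways. Either a newly exposed edge reaches a seen node, or a socket of $v_T$ was matched in this way at an earlier step. Each event of the first kind causes at most one of the second kind.

Blocks have bounded size. By the exposure property, each of the first $T\le2\delta N$ steps is of the first kind with conditional probability at most $CT/N$. Their number $X$ therefore satisfies $\E e^X\le\exp(CT^2/N)$, and
\[
\Pr[X>CT^2/N+3s\Lambda]\le(s/N)^{3s}.
\]
By monotonicity, it suffices to use this for the at most $1+\log_2(N/s)$ values $T=2^is$.

\emph{Weights in (P).} By \eqref{eq:blockP}, the $(1/a)$th powers of the weights have sum at most $Cs$ over any set of activated nodes none of which descends from another. Each line of descent contains boundedly many weights in $(t,2t]$. Hence at most $Cst^{-1/a}$ steps have weight at least $t$, which gives $\phi_T\le C(s/T)^a$.

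\emph{Weights in (D).} Let $\xi_T$ be the value of $\xi$ for the block at step $T$, with $\xi_T=0$ if the step is spoiled. For small $\delta$ and large $N$, the conditional probability of each unspoiled block is at most twice its Galton--Watson probability given the root degree. By \eqref{eq:blockD}, $\xi_T$ has conditional mean at most $\frac12$. Define
\[
W_T=\sum_{v\text{ active after step }T}(\text{weight of }v)^{1/a'}+\frac14\sum_{t\le T}\phi_t^{1/a'}.
\]
Then $W_0=s$ and $W_T-W_{T-1}=\phi_T^{1/a'}(\xi_T-\frac34)$. Since $\xi_T$ is bounded and $\phi_T\le1$, the process $\exp(cW_T)$ is a supermartingale for a small $c>0$.

By Markov's inequality, $W_{\lfloor\delta N\rfloor}\le Cs\Lambda$ except with probability $(s/N)^{3s}$. In that case $T\phi_T^{1/a'}\le Cs\Lambda$ for all $T\le\delta N$. If $T\ge\sqrt{sN}$, then $\Lambda\le2\log(T/s)$. Since $a'>a$, we obtain $\phi_T\le C(s/T)^a$.

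There are at most $(eDN/s)^s$ seed sets of size $s$. The total failure probability is thus at most $\sum_{1\le s\le\delta^2N}(Cs/N)^s$, which tends to zero for small $\delta$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}

Choose $t\in(r_*,r)$. In Steps 1 and 2, the recursion and the weights use the parameter $t$. Costs always refer to $r$.

\emph{Step 1: a stationary solution.} For a non-negative random variable $Y$, let $\Phi(Y)$ be the result of one step of \eqref{eq:rec} on the Galton--Watson tree, with independent copies of $Y$ as inputs. The root has at least two check nodes below it, so $\Phi(Y)\le\sqrt{x_1x_2}$ with $x_1,x_2$ independent. Hence the $L^b$-norms satisfy
\begin{equation}\label{eq:mom}
\|\Phi(Y)\|_{2b}\le D\|Y\|_b\qquad(b\ge1).
\end{equation}

Let $0<\eta\le1$. The laws on $[0,\infty)$ with $\E Y=1$ and $\|Y\|_2\le1+D/\eta$ form a weakly compact convex set. By \eqref{eq:mom}, the map $Y\mapsto(\eta+\Phi(Y))/(\eta+\E\Phi(Y))$ sends this set continuously to itself. The Schauder--Tychonoff theorem gives $Y$ and $\mu\le D+1$ such that $\mu Y$ has the law of $\eta+\Phi(Y)$.

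Since $Y\ge\eta/\mu$, iteration gives $\mu^L\ge(\eta/\mu)u_L(t)$. As $u_L(t)$ does not tend to zero, $\mu\ge1$. Then \eqref{eq:mom} bounds every moment of $Y$ uniformly in $\eta$. Letting $\eta\to0$ along a subsequence, we obtain $\mu\ge1$ and a variable $Y$, with mean $1$ and all moments finite, such that $\mu Y$ has the law of $\Phi(Y)$. The number $q=\Pr[Y>0]$ is positive and satisfies $f(q)=q$.

By Kolmogorov's extension theorem, we can label the whole tree so that $\mu y_\tau=\hat y_\tau$ everywhere, the root label has the law of $Y$, and the labelled subtrees of the children are independent copies of the labelled tree. Generation $\ell$ has at most $D^{2\ell}$ nodes. By the moment bounds and the Borel--Cantelli lemma, its largest label is almost surely at most $e^{o(\ell)}$.

\emph{Step 2: summable weights.} Let $\mathcal G_q$ be the Galton--Watson law in which one generation is formed as follows: draw a shape, keep each child independently with probability $q$, and condition on every check node keeping a child. Given $y_{\mathrm{root}}>0$, the nodes of positive primal weight form a tree with law $\mathcal G_q$.

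On these nodes put $\psi_\tau=w_\tau^{1+t}y_\tau^{-t}$. By \eqref{eq:id} and $\mu\ge1$, we have $\psi_\sigma\le p_\sigma\pi_\sigma\psi_\tau$. The sum of $\psi$ over a generation is thus at most $\psi_{\mathrm{root}}$, and so almost surely
\begin{equation}\label{eq:level}
\sum_{\tau\text{ in generation }\ell}w_\tau^{1+t}\le e^{o(\ell)}.
\end{equation}

For $\sigma\prec c\prec\tau$ in the full tree, define
\[
U_\sigma=x_c-y_\sigma,\qquad V_\sigma=\sum_{c'\prec\tau,\ c'\ne c}x_{c'}^{-t}\in(0,\infty].
\]
These do not depend on the labelled subtree of $\sigma$. Call $\sigma$ \emph{pivotal} if $U_\sigma=0$ and $V_\sigma<\infty$. The mean number of pivotal children of the root is
\[
\lambda'\big(1-\rho(1-q)\big)\,\rho'(1-q)=f'(q).
\]
A pivotal child has a positive label with probability $q$, and the root then has one too. So under $\mathcal G_q$ the mean number of check nodes below the root with exactly one child is also $f'(q)$.

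Nodes reached only through such check nodes have $w=1$. If $f'(q)>1$, their number grows exponentially with positive probability, contradicting \eqref{eq:level}. Thus $f'(q)\le1$. Non-degeneracy, together with $f'(1)=\lambda'(1)\rho'(0)=0$, gives
\begin{equation}\label{eq:stable}
f'(q)<1.
\end{equation}

Put $\zeta_\sigma=\max\{1-U_\sigma,(1+V_\sigma)^{-1}\}$ if $V_\sigma<\infty$, and $\zeta_\sigma=0$ otherwise. At nodes of positive weight we have $p_\sigma\pi_\sigma\le\zeta_\sigma$. Indeed, $p_\sigma\le1-U_\sigma$ if $x_c\le1$, and $\pi_\sigma\le(1+V_\sigma)^{-1}$ if $x_c>1$. Also $0\le\zeta_\sigma\le1$, with $\zeta_\sigma=1$ only if $\sigma$ is pivotal. By \eqref{eq:stable} and dominated convergence, there is $b$ with
\[
\chi:=\E\sum_{\sigma\text{ child of the root}}\zeta_\sigma^b<1.
\]
By independence, the sum of $\prod\zeta^b$ over all paths from the root to generation $\ell$ has mean $\chi^\ell$. So, almost surely, the largest value of $\psi$ in generation $\ell$ decays exponentially, and hence so does the largest value of $w$. Since $r>t$, \eqref{eq:level} gives $\sum_\tau w_\tau^{1+r}<\infty$. Thus the cost $\Gamma$ of a $\mathcal G_q$-tree is almost surely finite.

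\emph{Step 3: a condition of finite depth.} Sending all weight to one child of each check node shows that
\[
\Gamma\le1+\sum_{c\prec\mathrm{root}}\ \min_{\sigma\prec c}\Gamma_\sigma .
\]
Let $G(z)=\Pr[\Gamma>z]$ and $I(B)=\E\min\{\Gamma,B\}=\int_0^BG(z)\,dz$. Separating the check nodes with one child from the others gives, for every $z_0>0$,
\[
I(B)\le1+f'(q)I(B)+D\int_0^BG(z)^2\,dz\le1+Dz_0+\big(f'(q)+DG(z_0)\big)I(B).
\]
For large $z_0$ the last coefficient is less than $1$. So $I(B)$ is bounded, and $\E\Gamma<\infty$.

Let $\Gamma^{(L)}$ be the minimum, subject to \eqref{eq:bal}, of the sum of $w_\tau^{1+r}$ over generation $L$. Then $\Gamma^{(L)}\le\Gamma$, and $\Gamma^{(L)}\to0$ almost surely. Hence $\E\Gamma^{(L)}<1$ for some $L$.

This expectation involves only finitely many generations, so it remains less than $1$ under $\mathcal G_{q'}$ for $q'$ close to $q$. For such $q'$, concatenate the minimizers over successive groups of $L$ generations. The expected contributions of the groups decrease geometrically. Thus a $\mathcal G_{q'}$-tree also has finite cost almost surely.

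\emph{Step 4: dead nodes.} By \eqref{eq:stable} and the implicit function theorem, for small $\delta>0$ the equation $q'=(1-\delta)f(q')$ has a solution $q'\in(0,q)$ as close to $q$ as we wish. By Kolmogorov's theorem, the $\delta$-killed tree has a stationary marking, with marking probability $q'$, in which a node is marked exactly when it is not dead and each check node below it has a marked child. If the root is marked, the marked nodes connected to it form a $\mathcal G_{q'}$-tree. So the killed tree has finite cost with probability at least $q'$. \hfill$\blacksquare$

\end{document}
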